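# Frequency Principle: A Short Proof for One-Hidden-Layer tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang, Luo, Xiao and Ma showed that, in a tanh network with one hidden layer and small input weights, a lower frequency contributes more than a higher one to every partial derivative of the loss. The exceptional weights fill an exponentially small fraction of a small ball. We give a shorter proof of this theorem. It treats output weights, input weights and biases together, and it uses a bound on the derivative of one phase in place of an explicit description of the exceptional weights. For frequencies $|k_2|>|k_1|>0$ and a ball of radius $\delta$, the exceptional fraction is $O(\delta e^{-\kappa/\delta})$, where $\kappa=\pi(|k_2|-|k_1|)/2$. This exponent cannot be improved in general. We also show that the companion theorem on the decay of the two losses needs no exceptional set when the output weights are nonzero.

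## 1 Introduction

Neural networks trained by gradient methods tend to learn the slowly varying part of a target before its oscillations. This is known as the Frequency Principle (F-Principle), or spectral bias (Xu et al., 2019; Rahaman et al., 2019). The main theorem of Xu et al. (2020) gives it a precise form for tanh networks with one hidden layer:

> *For all but an exponentially small fraction of small input weights, the lower of two frequencies acts more strongly on every parameter.*

The mechanism goes back to Xu (2018). For a neuron with input weight $w$, the gradient contributed by frequency $k$ has an amplitude of roughly $e^{-\pi|k|/(2|w|)}$, so the lower frequency has the larger amplitude. However, that amplitude is multiplied by an oscillating factor, which vanishes infinitely often as $w\to0$. The work lies in showing that few weights are close to these zeros.

The original proof replaces the phase of the residual by its limit, solves for intervals of $w$ around the zeros, and estimates the sum of their lengths. We keep the phase exact and do not locate the zeros. As a function of $1/w$, the phase moves at almost constant speed, which is all that the estimate requires. The contributions of this note are the following.

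1. We prove the theorem by one short argument for all three kinds of parameter. Beyond calculus, it uses only the Fourier transform of $\tanh$.
2. The same argument gives explicit constants. Its exponent is optimal whenever $k_2/k_1$ is not an integer.
3. For nonzero output weights, we prove the comparison of decay rates at every small weight vector, with no measure estimate.

## 2 Frequency Principle

We use the setting of Xu et al. (2020). The network is

$$
h(x)=\sum_{j=1}^m a_j\tanh(w_jx+b_j),\qquad x\in\mathbb R .
$$

The output weights $a_j$ and biases $b_j$ are fixed, and $W=(w_1,\dots,w_m)$ varies. Throughout, we omit the null set on which some $w_j$ is zero. We write $\mu$ for Lebesgue measure and $B_\delta$ for the ball $\{|W|\le\delta\}$.

The Fourier transform is $\hat f(k)=\int f(x)e^{-\mathrm ikx}\,\mathrm dx$. The classical transform of $\tanh'=\operatorname{sech}^2$ is $\pi k/\sinh(\pi k/2)$. Dividing by $\mathrm ik$, translating and dilating gives, for $k\neq0$,

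$$
\hat h(k)=\sum_{j=1}^m a_jg_j(k),\qquad
g_j(k)=\frac{-\mathrm i\pi\,e^{\mathrm ib_jk/w_j}}{|w_j|\sinh\big(\pi k/(2w_j)\big)} .
\tag{1}
$$

For a target $f$, the residual and the loss at frequency $k$ are

$$
D(k)=\hat h(k)-\hat f(k),\qquad L(k)=\tfrac12|D(k)|^2 .
$$

We fix two frequencies with $|k_2|>|k_1|>0$, $\hat f(k_1)\ne0$ and $\hat f(k_2)\neq0$, and we put

$$
\kappa=\frac\pi2\big(|k_2|-|k_1|\big).
$$

Implied constants, and the meaning of "sufficiently small", may depend on $m$, on the $a_j$ and $b_j$, on $k_1,k_2$, and on $\hat f(k_1),\hat f(k_2)$. They never depend on $W$ or $\delta$.

## 3 F-Principle for small input weights

The first result is Theorem 1 of Xu et al. (2020), with explicit constants. Both theorems of this section are proved in Appendix A.

**Theorem 1.** *Let all $a_j$ and $b_j$ be nonzero. Let $G$ be the set of $W$ at which*

$$
\left|\frac{\partial L(k_1)}{\partial\theta}\right|>\left|\frac{\partial L(k_2)}{\partial\theta}\right|
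\tag{2}
$$

*holds for each of the $3m$ parameters $\theta\in\{a_j,w_j,b_j:1\le j\le m\}$. Then, as $\delta\to0$,*

$$
\frac{\mu(B_\delta\setminus G)}{\mu(B_\delta)}=O\big(\delta e^{-\kappa/\delta}\big).
$$

*In particular, $\mu(G\cap B_\delta)/\mu(B_\delta)\ge1-Ce^{-c/\delta}$ for sufficiently small $\delta$, with $C=1$ and $c=\kappa$.*

The condition $a_jb_j\ne0$ is not printed in the original statement, but it is implicit there. If $a_j=0$, both sides of (2) vanish for $\theta=w_j$. The original proof also normalizes to $b_j>0$, which presupposes $b_j\neq0$, and Section 4 shows that the conclusion can fail for zero biases.

The second result compares the instantaneous rates at which the two losses change. Let all parameters follow the gradient flow of $L(k_1)+L(k_2)$, and let $\mathcal S$ be the property

$$
\frac{\mathrm dL(k_1)}{\mathrm dt}\le0
\qquad\text{and}\qquad
\frac{\mathrm dL(k_1)}{\mathrm dt}\le\frac{\mathrm dL(k_2)}{\mathrm dt}.
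$$

Theorem 2 of Xu et al. (2020) asserts $\mathcal S$ outside a fraction $Ce^{-c/\delta}$ of $B_\delta$.

**Theorem 2.** *Suppose that $(a_j,b_j)\ne(0,0)$ for every $j$. Then $\mathcal S$ holds outside a fraction $O(\delta e^{-\kappa/\delta})$ of $B_\delta$. If all $a_j$ are nonzero and $\delta$ is sufficiently small, then $\mathcal S$ holds at every $W\in B_\delta$ with nonzero coordinates.*

## 4 Discussions

**What is simplified.** Our proof shares three ingredients with the original: formula (1), the observation that failure forces an oscillating factor to be exponentially small, and integration over one weight at a time. It removes the approximation of the phase, the computation of the exceptional intervals, the determination of which intervals meet the ball, and the estimate of the series of their lengths. One bound on a derivative and a geometric series replace these steps.

Keeping the phase exact also avoids two delicate points. First, the exceptional intervals are exponentially short, so replacing a phase by its limit requires an exponential rate of convergence. Second, the original proof is written out only for $\theta=a_j$. For $\theta=w_j$ the phase contains a further term, the argument of $\Lambda$ in Appendix A. That term differs from its limit by order $|w_j|$, so the same replacement would lose the exponential bound. Our argument needs no rate of convergence and applies unchanged to every parameter.

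**Degenerate parameters.** Neither theorem holds without some condition on the fixed parameters.

Suppose that all biases vanish and that $\hat f(k_1)$ is purely imaginary, as it is for $f(x)=xe^{-x^2}$. By (1), $D(k_1)$ is purely imaginary and $\partial\hat h(k_1)/\partial b_j$ is real. Hence $\partial L(k_1)/\partial b_j=0$, and (2) fails for every $W$. Zero biases are harmless when $\hat f(k_1)$ is neither real nor purely imaginary (Appendix B).

For Theorem 2, take all $a_j=b_j=0$, $\hat f(k_1)=1$ and $\hat f(k_2)=\mathrm i$. The gradient of $L(k_1)$ vanishes and that of $L(k_2)$ does not, so $\mathcal S$ fails for every $W$.

## 5 Related work

Xu (2018) computed the gradients of a tanh network frequency by frequency and obtained a version of Theorem 1 in which the good fraction tends to one, with no rate stated. The exponential bound and the comparison of decay rates are due to Xu et al. (2020). Theirs is the only earlier proof of the exponential bound that we know of, and the two gradient-flow identities in Appendix A.3 come from it. The principle that a function with derivative bounded away from zero spends little time near a given value is classical. It is the simplest sublevel set estimate of van der Corput type (see Carbery et al., 1999), and we prove the instance we need.

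Other forms of the F-Principle concern different quantities. Luo et al. (2021) bound the high-frequency share of the change in loss for deep networks. Luo et al. (2022) derive the Fourier dynamics of infinitely wide two-layer networks. Wang and Gu (2026) compare learning times in linear approximation classes. Xu et al. (2022) survey the subject.

## References

A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12:981–1015, 1999.

T. Luo, Z. Ma, Z.-Q. J. Xu and Y. Zhang. Theory of the frequency principle for general deep neural networks. *CSIAM Trans. Appl. Math.* 2(3):484–507, 2021.

T. Luo, Z. Ma, Z.-Q. J. Xu and Y. Zhang. On the exact computation of linear frequency principle dynamics and its generalization. *SIAM J. Math. Data Sci.* 4(4):1272–1292, 2022.

N. Rahaman, A. Baratin, D. Arpit, F. Draxler, M. Lin, F. A. Hamprecht, Y. Bengio and A. Courville. On the spectral bias of neural networks. *ICML*, 2019. arXiv:1806.08734.

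Y. Wang and Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179, 2026.

Z.-Q. J. Xu. Understanding training and generalization in deep learning by Fourier analysis. arXiv:1808.04295, 2018.

Z.-Q. J. Xu, Y. Zhang and Y. Xiao. Training behavior of deep neural network in frequency domain. *ICONIP*, 2019.

Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao and Z. Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. *Commun. Comput. Phys.* 28(5):1746–1767, 2020. We refer to the arXiv text, arXiv:1901.06523.

Z.-Q. J. Xu, Y. Zhang and T. Luo. Overview frequency principle/spectral bias in deep learning. arXiv:2201.07395, 2022.

## A Proof of theorems

### A.1 One formula for all derivatives

Replacing $(k,\hat f(k))$ by $(-k,\overline{\hat f(k)})$ does not change the loss, so we may assume $0<k_1<k_2$. Fix a neuron $j$ and drop its index. Changing the signs of $a,w,b$ together preserves $h$ and the absolute values of all partial derivatives. It therefore suffices to treat $w>0$.

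Put $s=1/w$ and let $k\in\{k_1,k_2\}$. By (1),

$$
g=\frac{-2\pi\mathrm i\,s\,e^{-\pi ks/2}\,e^{\mathrm ibks}}{1-e^{-\pi ks}},
\qquad
\partial_sg=\Lambda g,
\qquad
\Lambda=\frac1s+\mathrm ibk-\frac{\pi k}2\coth\frac{\pi ks}2 .
$$

Thus $\partial_\theta\hat h(k)=r\lambda g$, where

$$
(r,\lambda)=(1,\,1),\quad(as,\,\mathrm ik),\quad(-as^2,\,\Lambda)
\qquad\text{for }\theta=a,\ b,\ w\text{ respectively.}
$$

In each case $r$ is real and independent of $k$. Since $\partial_\theta L(k)=\operatorname{Re}\big(\overline{D(k)}\,\partial_\theta\hat h(k)\big)$, we have the exact formula

$$
\frac{\partial L(k)}{\partial\theta}=rs\,e^{-\pi ks/2}\operatorname{Re}\big(Z_ke^{\mathrm ibks}\big),
\qquad
Z_k=\frac{-2\pi\mathrm i\,\lambda\,\overline{D(k)}}{1-e^{-\pi ks}} .
\tag{3}
$$

We need one fact about $Z_k$:

$$
\text{as }W\to0,\quad Z_k\text{ tends to a finite nonzero limit and }\ \partial_sZ_k\to0 .
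\tag{4}
$$

This property is preserved by products, quotients and conjugation, so we check it on the factors. It is clear for nonzero constants and for $1-e^{-\pi ks}$. It holds for $\Lambda$, because

$$
\Lambda\to k\Big(\mathrm ib-\frac\pi2\Big),
\qquad
\partial_s\Lambda=-\frac1{s^2}+\frac{(\pi k/2)^2}{\sinh^2(\pi ks/2)}\to0 .
$$

Finally, every term of the sum in (1) tends to zero, so $D(k)\to-\hat f(k)\ne0$ and $\partial_sD(k)=a\Lambda g\to0$. This proves (4).

### A.2 Proof of Theorem 1

Fix $\theta\in\{a,b,w\}$. Let $E_\theta$ be the set of $W\in[-\delta,\delta]^m$ with $w>0$ at which (2) fails for this $\theta$. Hold the other input weights fixed and let $s$ range over $[1/\delta,\infty)$. Because (4) is a limit in the whole vector $W$, the bounds below are uniform in those other weights.

For small $\delta$, the function $Z_{k_1}e^{\mathrm ibk_1s}$ does not vanish, so it has a smooth argument $\psi(s)$, and

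$$
\psi'=bk_1+\operatorname{Im}\big(\partial_sZ_{k_1}/Z_{k_1}\big).
$$

Put $\beta=|b|k_1>0$. By (4), we have $\beta/2\le|\psi'|\le2\beta$ for small $\delta$. Since $r\ne0$, (3) and (4) show that failure of (2) forces

$$
|\cos\psi(s)|\le\frac{|Z_{k_2}|}{|Z_{k_1}|}\,e^{-\kappa s}\le Ke^{-\kappa s}
\tag{5}
$$

for some constant $K$.

The set $\{x:|\cos x|\le\varepsilon\}$ has measure at most $\pi\varepsilon$ in any interval of length $\pi$. For $T\ge1/\delta$, the function $\psi$ maps $[T,T+1]$ monotonically onto an interval of length at most $2\beta$, and its inverse is $(2/\beta)$-Lipschitz. Hence the points of $[T,T+1]$ that satisfy (5) have measure at most

$$
\frac2\beta\,(2\beta+\pi)\,Ke^{-\kappa T}.
$$

Summing over $T=1/\delta,\ 1/\delta+1,\dots$ gives total measure $O(e^{-\kappa/\delta})$ in the variable $s$. Now use $|\mathrm dw/\mathrm ds|\le\delta^2$ and integrate over the other $m-1$ weights:

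$$
\mu(E_\theta)=O\big(\delta^{m+1}e^{-\kappa/\delta}\big).
\tag{6}
$$

Add these bounds over the $3m$ parameters and the two signs of the corresponding input weight. Dividing by $\mu(B_\delta)=\mu(B_1)\delta^m$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $u$ and $v$ be the gradients of $L(k_1)$ and $L(k_2)$ with respect to all parameters. The flow has velocity $-(u+v)$, so

$$
\frac{\mathrm d}{\mathrm dt}\big(L(k_1)+L(k_2)\big)=-|u+v|^2,
\qquad
\frac{\mathrm d}{\mathrm dt}\big(L(k_1)-L(k_2)\big)=|v|^2-|u|^2 .
$$

Thus $|u|\ge|v|$ implies $\mathcal S$. It suffices to prove $|u_j|\ge|v_j|$ for the blocks $u_j,v_j\in\mathbb R^3$ that belong to each neuron.

Suppose that $a\ne0$, and put $z=\overline{D(k_1)}\,g(k_1)$. Two of the entries of $u_j$ are

$$
\partial_aL(k_1)=\operatorname{Re}z,\qquad\partial_bL(k_1)=-ask_1\operatorname{Im}z .
$$

For small $\delta$ we have $|a|sk_1\ge1$ and $|D(k_1)|\ge|\hat f(k_1)|/2$. Therefore

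$$
|u_j|\ge|z|\ge\pi|\hat f(k_1)|\,s\,e^{-\pi k_1s/2}.
$$

By (3) and (4), $|v_j|=O(s^3e^{-\pi k_2s/2})$. Hence $|v_j|/|u_j|=O(s^2e^{-\kappa s})$, which is less than $1$ throughout $B_\delta$ for small $\delta$. This proves the second assertion.

If $a=0$ and $b\ne0$, only the $a$-entries of $u_j$ and $v_j$ can be nonzero. The proof of (6) for $\theta=a$ still applies, because $r=1$. So $|u_j|>|v_j|$ outside a fraction $O(\delta e^{-\kappa/\delta})$ of $B_\delta$. Summing over such neurons proves the first assertion. ∎

## B Zero biases and optimality of the exponent

Neither observation below is used in Appendix A. We keep its notation.

**Zero biases.** *Theorem 1 holds for arbitrary biases if all $a_j$ are nonzero and $\hat f(k_1)$ is neither real nor purely imaginary.*

*Proof.* Neurons with $b\ne0$ are covered by (6). If $b=0$, then at $k=k_1$ the factor $\lambda$ tends to $1$, $\mathrm ik_1$ or $-\pi k_1/2$. So $\operatorname{Re}Z_{k_1}$ tends to a nonzero multiple of $\operatorname{Re}\hat f(k_1)$ or of $\operatorname{Im}\hat f(k_1)$. By (3), failure of (2) would give $|\operatorname{Re}Z_{k_1}|\le|Z_{k_2}|e^{-\kappa s}$, which is impossible for small $W$. ∎

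**Optimality.** *In Theorem 1, if $k_2/k_1$ is not an integer, no exponent $c>\kappa$ is possible.*

*Proof.* Take $\theta=a_1$ and hold $w_2,\dots,w_m$ fixed in $[-\delta^2,\delta^2]$. For small $\delta$, every $s\ge1/\delta+1$ then gives a point of $B_\delta$. For $l=1,2$, let $\psi_l$ be a smooth argument of $Z_{k_l}e^{\mathrm ibk_ls}$. By (4), $\psi_l'=bk_l+o(1)$ uniformly as $\delta\to0$.

The interval $[1/\delta+1,\ 1/\delta+1+3\pi/\beta]$ therefore contains two consecutive zeros of $\cos\psi_1$, at distance $\pi/\beta+o(1)$. Between them, $\psi_2$ changes by $\pm\pi k_2/k_1+o(1)$, which is bounded away from $\pi\mathbb Z$. At one of the two zeros, $|\cos\psi_2|$ is thus at least a positive constant.

Both phases have bounded derivative, and $|Z_{k_2}/Z_{k_1}|$ is bounded away from zero. By (3), inequality (2) fails on an interval of $s$ that starts at this zero and has length at least a positive constant times $e^{-\kappa/\delta}$. On this interval $|\mathrm dw/\mathrm ds|\ge\delta^2/2$ for small $\delta$. Integrating over the other weights shows that $\mu(B_\delta\setminus G)/\mu(B_\delta)$ is at least a positive constant times $\delta^me^{-\kappa/\delta}$. ∎
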